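# Memory in feedback Nash equilibria: A system-level analysis of unconstrained linear-quadratic games

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work asks which feedback Nash equilibria appear when linear time-invariant state-feedback policies may have memory. We consider unconstrained infinite-horizon linear-quadratic games with full-rank noise and policies with summable kernels. If the state matrix and the matrix coupling the input costs are invertible, then every equilibrium with exponentially decaying kernels has finite order. Summability alone does not suffice. We then suppose that each player penalises only the state and its own input, and has an input matrix of full column rank. If every input range is shared by at least four players, then the net feedback of every stabilising profile is an $\ell_1$-limit of net feedbacks of exact finite-order equilibria. This holds for all cost weights, and the players' costs diverge along the sequence. The number four is sharp: with a scalar state and two or three players, the net feedbacks of equilibria are nowhere dense.

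## I. Introduction

When several self-interested agents operate one dynamical system, a feedback Nash equilibrium (FNE) is used to predict the closed loop that they will create. The value of this prediction depends on how many closed loops it excludes. For linear-quadratic games, the usual analysis considers memoryless gains and reduces the problem to coupled Riccati equations [3]. Implemented controllers, however, often have internal states.

Memoryless linear equilibria are scarce in the simplest games. A scalar two-player game has at most three [5], although their number can grow exponentially with the number of players [6]. In higher dimensions, symmetries can produce a continuum of gains [8], and cycles of the Riccati recursion give periodic equilibria [7]. Larger equilibrium sets are known for nonlinear policies, such as nonlinear Markov strategies [9] and the history-dependent threats behind folk theorems [10], [11]. The closest work on linear memory is that of Başar. He showed that memory creates a continuum of equilibria in deterministic games, and that additive noise removes this nonuniqueness on a finite horizon [3], [4].

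Neto, Mulas and Corona [1], [12] study infinite-horizon stochastic games whose policies are convolution operators, and they parametrise these policies by System Level Synthesis (SLS, [2]). In [1], the noise has full rank and every player measures the whole state. The past therefore carries no additional information about the plant. This raises a question about their policy class: *which equilibria does its memory add?* We are not aware of an earlier description of this set.

We address the question for games without operational or structural constraints. The results are the following.

1. When the state matrix and the input-cost coupling matrix are invertible, every equilibrium with exponentially decaying kernels has finite order. The order is bounded by counting the zeros of an explicit determinant (Theorem 1).
2. Suppose that players penalise only the state and their own inputs, and that the input matrices have full column rank. If each input range is shared by at least four players, exact equilibria approximate the state response of *every* stabilising profile, at diverging cost (Theorem 2).
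3. In the same class of games, with a scalar state and two or three players, the state responses of equilibria are nowhere dense (Theorem 3).

Section II states the equilibrium conditions, Section III presents the results, Section IV gives two examples, and Section V concludes. The two longer proofs are in the Supplementary Material.

### A. Notation

We write $\zeta=z^{-1}$ for the delay. The algebra $\mathcal W$ consists of the series $F=\sum_{n\in\mathbb Z}F_n\zeta^n$ with real matrix coefficients and $\|F\|=\sum_n\|F_n\|<\infty$. Limits refer to this norm unless stated otherwise. We set
$$F^*=\sum_n F_n^{\mathsf T}\zeta^{-n},\qquad \Pi F=\sum_{n\ge1}F_n\zeta^n .$$
A series is *causal*, written $F\in\mathcal W_+$, if it has no negative powers. It is *strictly causal* if $F=\Pi F$, and *fading* if its coefficients decay exponentially. By Wiener's lemma, a square $F\in\mathcal W_+$ is invertible in $\mathcal W_+$ exactly when $\det F$ has no zero in the closed unit disc. The inverse is fading if $F$ is. The *order* of a causal series is the least dimension of a state-space realisation. A dagger denotes the Moore–Penrose inverse.

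## II. Dynamic games with convolution policies

The players $p\in\mathcal P=\{1,\dots,N_P\}$ act on the system
$$x_{t+1}=Ax_t+\sum_{p\in\mathcal P}B^pu^p_t+w_t,\qquad x_0=0 .$$
The noise is i.i.d. with zero mean and covariance $\Sigma_w\succ0$. Player $p$ has the stage cost $x^{\mathsf T}Q^px+\|\sum_qD^{pq}u^q\|^2$, with $Q^p\succeq0$ and $R^p:=D^{pp\mathsf T}D^{pp}\succ0$. We define
$$B=[B^1\cdots B^{N_P}],\quad D^p=[D^{p1}\cdots D^{pN_P}],\quad M^p=\operatorname{diag}(Q^p,D^{p\mathsf T}D^p),$$
and the *coupling matrix* $\mathcal R=[D^{pp\mathsf T}D^{pq}]_{p,q\in\mathcal P}$.

As in [1], policies are convolutions $u^p=K^px$ with $K^p\in\mathcal W_+$. A profile $K=\operatorname{col}(K^p)$ is *stabilising* if
$$X=(I-\zeta A-\zeta BK)^{-1}\in\mathcal W_+ .$$
Its system level response is $\Phi=\operatorname{col}(\Phi_x,\Phi_u^1,\dots,\Phi_u^{N_P})$, with $\Phi_x=\zeta X$ and $\Phi_u^p=K^p\Phi_x$. It satisfies
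$$(I-\zeta A)X=I+\sum_pB^p\Phi_u^p. \tag{1}$$
Conversely, suppose that (1) holds with strictly causal $\Phi_u^p$ and with $X$ invertible in $\mathcal W_+$. Then $K^p=\zeta^{-1}\Phi_u^pX^{-1}$ is a stabilising profile with this response. The long-run average costs are
$$J^p(K)=\sum_{n\ge1}\operatorname{Tr}(\Phi_n^{\mathsf T}M^p\Phi_n\Sigma_w).$$

**Definition 1.** A stabilising profile $K$ is an FNE if $J^p(K)\le J^p(\tilde K^p,K^{-p})$ for every $p$ and every stabilising profile $(\tilde K^p,K^{-p})$.

The rivals' *policies* are held fixed, as in the map $BR^p(K^{-p})$ of [1]. The map $BR_\Phi^p$ of [1] instead fixes their *responses*. That is a different problem, since a deviation changes what the rivals' policies observe.

Let $E^p$ be the matrix that embeds $u^p$ into $\operatorname{col}(x,u)$. The closed-loop response to a perturbation of the $p$-th input is $\Psi^p=\Phi B^p+E^p$.

**Lemma 1.** *A stabilising profile is an FNE if and only if*
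$$\Pi[\Psi^{p*}M^p\Phi]=0\qquad\text{for all }p\in\mathcal P. \tag{2}$$

*Proof.* Given a stabilising deviation with response $\tilde\Phi$, put $V=(\tilde K^p-K^p)\tilde\Phi_x$. Then $\tilde\Phi_x=\Phi_x(I+B^pV)$ and $\tilde\Phi=\Phi+\Psi^pV$. Conversely, every small strictly causal $V$ arises from the stabilising deviation
$$\tilde K^p=K^p+\zeta^{-1}V(I+B^pV)^{-1}X^{-1}.$$
The cost is a convex quadratic function of $V$. Its gradient with respect to $V_n$ at $V=0$ is $2\sum_{k\ge0}\Psi_k^{p\mathsf T}M^p\Phi_{n+k}\Sigma_w$. Since $\Sigma_w$ is invertible, these gradients vanish for all $n\ge1$ exactly when (2) holds. ∎

If the state and inputs are scalar and $B^p=1$, then $\Psi^p-\Phi$ is constant. In that case (2) becomes
$$\Psi^{p*}M^p\Psi^p\ \text{ is constant on }|\zeta|=1. \tag{3}$$
This is Kalman's return-difference identity [13], written for each player in closed-loop variables.

## III. Equilibria with memory via system level synthesis

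### A. Finite order

Define the square matrix function
$$\Delta(\zeta)=\begin{bmatrix}[\,\zeta I-A\ \ \ -B\,]\\ \operatorname{col}_p\big(\Psi^p(\zeta)^{\mathsf T}M^p\big)\end{bmatrix},\qquad d=\det\Delta .$$
Since $\Psi^p(0)=E^p$, we have $d(0)=\det(-A)\det\mathcal R$. Hence $d\not\equiv0$ whenever $A$ and $\mathcal R$ are invertible.

**Theorem 1.** *Let $K$ be an FNE, and suppose that either*

*a) $K$ is fading and $d\not\equiv0$, or*

*b) $d$ has no zero on the unit circle.*

*Then $K$ has order at most $\nu-N_x$, where $\nu<\infty$ is the number of zeros of $d$ in the open unit disc, counted with multiplicity.*

*Proof.* Let $\sigma$ be the left shift on summable sequences $(\varphi_n)_{n\ge1}$. By (1) and (2), every column of $(\Phi_n)_{n\ge1}$ lies in the shift-invariant space $\mathcal V=\ker\Delta(\sigma)$. We bound its dimension by the classical device of dividing out zeros [14].

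In both cases, $d$ has finitely many zeros in the closed disc. If $\lambda$ is one of them, choose an invertible complex matrix $T$ such that the first row of $T\Delta(\lambda)$ vanishes. Then
$$T\Delta=\operatorname{diag}(\zeta-\lambda,1,\dots,1)\,\Delta',$$
where $\Delta'$ is causal and summable, and is fading in case a). After finitely many such steps the remaining factor is invertible, by Wiener's lemma. On scalar summable sequences, $\ker(\sigma-\lambda)$ has dimension one if $|\lambda|<1$ and zero if $|\lambda|=1$. Therefore $\dim\mathcal V\le\nu$.

Consider the map that sends $\varphi\in\mathcal V$ to the state part $x$ of $\varphi_1$. Because $\Phi_{x,1}=I$, it sends the columns of $\Phi$ to the standard basis. Thus $\mathcal V$ is the direct sum of their span and the kernel of this map. This gives coordinates $(x,\xi)$ with $\dim\xi\le\nu-N_x$.

In these coordinates, the shift acts on $\xi$ as $\xi\mapsto F\xi+Gx$, and the input part of $\varphi_1$ is $K_0x+H\xi$, for some matrices $F,G,H,K_0$. The columns of $\Phi$ start at $\xi=0$. Following their orbits gives
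$$\Phi_u=\big(K_0+\zeta H(I-\zeta F)^{-1}G\big)\Phi_x,$$
which is the required realisation of $K$. ∎

**Remark 1.** If $A$ and $\mathcal R$ are invertible, no FNE has a finite impulse response. Its last nonzero coefficient would satisfy $\Delta(0)\Phi_n=0$.

### B. Games with shared actuators

We now turn to the cost structure used in both examples of [1].

**Assumption 1.** For each player $p$, the matrix $B^p$ has full column rank and $D^{pq}=0$ for $q\ne p$.

With $S^p=I+\Phi_u^pB^p$, condition (2) then reads
$$\Pi\big[S^{p*}R^p\Phi_u^p+B^{p\mathsf T}X^*Q^pX\big]=0\qquad\text{for all }p\in\mathcal P. \tag{4}$$
The state depends on a profile only through its *net feedback* $BK=\sum_pB^pK^p$. Let $\mathcal N$ be the set of net feedbacks of stabilising profiles, and let $\mathcal N^\star\subseteq\mathcal N$ be the set of net feedbacks of equilibria. The correspondence between $BK\in\mathcal N$ and $X$ is a homeomorphism. A *group* is a maximal set of players whose input matrices have the same range.

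**Theorem 2.** *Let Assumption 1 hold.*

*a) Suppose that every group has at least four players. For every stabilising profile $K^\circ$, there is a sequence of finite-order FNE along which $\|BK-BK^\circ\|\to0$ and $J^p(K)\to\infty$ for all $p$. In particular, $\mathcal N^\star$ is dense in $\mathcal N$.*

*b) If $A$ is Schur stable and every group has at least three players, such a sequence exists for $K^\circ=0$.*

The proof is in the Supplementary Material. Its idea is to give each player a very large response, dominated by one lag, so that these responses cancel in the plant. Around such a response, (4) is asymptotically linear and does not involve $Q^p$. It permits any bounded addition that is antisymmetric about the dominant lag. Additions that are antisymmetric about two consecutive lags are enough to produce the target.

### C. Games with fewer than four players

For a scalar state, all players form one group. The next result shows that neither threshold in Theorem 2 can be lowered in general.

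**Theorem 3.** *Let Assumption 1 hold and let $N_x=1$.*

*a) If $N_P\in\{2,3\}$, then $\mathcal N^\star$ is nowhere dense in $\mathcal N$.*

*b) If $N_P=2$ and $|A|<2$, then the costs are bounded along every sequence of FNE whose net feedbacks converge in $\mathcal N$.*

The proof is in the Supplementary Material. For scalar games under Assumption 1, the two theorems give a complete dichotomy. The set $\mathcal N^\star$ is dense with four or more players and nowhere dense with two or three, for every plant and all weights.

## IV. Examples

### A. Equilibria of every order, and of infinite order

Consider two players with
$$x_{t+1}=\tfrac12x_t+u^1_t+u^2_t+w_t$$
and stage costs $\frac14x^2+(u^p-3u^{-p})^2$. Both $A$ and $\mathcal R$ are invertible. Let $\Theta$ be a Blaschke product with real coefficients such that $(1-\zeta)\Theta\in\mathcal W_+$. We claim that
$$K^1=K^2=\tfrac14(1-\zeta)\Theta$$
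is an FNE.

Put $b=1-\zeta/2$ and $h=2\zeta K^1$, so that $X=1/(b-h)$. On the circle, $2|h|^2=|b|^2-\frac14$. By the maximum principle, $|h/b|<1$ on the closed disc, so the profile is stabilising. Moreover,
$$\Psi^{p*}M^p\Psi^p=\frac{\frac14+|b-2h|^2}{|b-h|^2}=2,$$
which is (3).

Finite Blaschke products give equilibria of every positive order. The bound in Theorem 1 therefore cannot be replaced by one that depends on the game alone.

Now let $\Theta$ have the zeros $r_k=1-2^{-k}$, $k\ge1$. In the disc, with $t=|1-\zeta|$, we have $|1-r_k\zeta|\ge\max(2^{-k},t/2)$. Hence
$$t\,|\Theta'(\zeta)|\le\sum_{k\ge1}\frac{2^{1-k}\,t}{\max(2^{-k},t/2)^2}\le16 .$$
Thus $K^1$ has a bounded derivative, so $\sum_nn^2|K^1_n|^2<\infty$ and $K^1\in\mathcal W_+$. It has infinitely many zeros and is not rational. Exponential decay in Theorem 1a) cannot be replaced by summability.

### B. A stalemate among three players

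Consider $x_{t+1}=u^1_t+u^2_t+u^3_t+w_t$ with $\Sigma_w=1$ and stage costs $x^2+(u^p)^2$. The zero profile gives every player its least possible cost, namely $1$. It is also the only memoryless FNE. Indeed, for gains $k_p$ with sum $k$, condition (3) gives $k_p=-J^pk$, and summing over $p$ forces $k=0$.

Nevertheless, the proof of Theorem 2b) yields, for each small $\delta>0$, a finite-order FNE with $X=1+o(1)$ and
$$\Phi_u^{1,2}=\tfrac32\delta^{-2}\zeta^2\pm\tfrac32\delta^{-1}(\zeta-\zeta^3)+\tfrac12\zeta^4+o(1),\qquad \Phi_u^3=-3\delta^{-2}\zeta^2-\zeta^4+o(1).$$
The state behaves almost as if nobody acted, while every cost is of order $\delta^{-4}$. Each player must keep acting because the other two policies, left alone, destabilise the plant.

## V. Concluding remarks

Linear memory can enlarge the equilibrium set of an infinite-horizon game drastically, even with full-rank noise and perfect state measurements. Under the conditions of Theorem 1, equilibrium memory is finite-dimensional. Under those of Theorem 2a), the Nash condition excludes no open set of achievable state responses.

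The approximating equilibria rely on large cancelling inputs, so the result does not extend to games with input bounds. We have not determined the closure of $\mathcal N^\star$ for vector states with groups of fewer than four players.

## Supplementary Material

### A. Proof of Theorem 2

The proof uses four lemmas. After a change of input coordinates, players in the same group have the same input matrix. The pair $(A,B)$ is stabilisable, because an uncontrollable eigenvalue $\lambda$ with $|\lambda|\ge1$ would make $I-\zeta A-\zeta BK^\circ$ singular at $\zeta=1/\lambda$.

For an integer $L\ge1$, a matrix $R\succ0$ and a matrix $\bar B$ of full column rank, define on strictly causal series
$$\mathcal L_{L,R,\bar B}V=\Pi\big[\zeta^{-L}RV+\zeta^L(V\bar B)^*R\bar B^\dagger\big].$$
Its kernel $\mathcal T(L,R,\bar B)$ is described by
$$RV_{L+j}+(V_{L-j}\bar B)^{\mathsf T}R\bar B^\dagger=0\qquad\text{for all }j\ge1. \tag{5}$$
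Thus $V_1,\dots,V_L$ are free, they determine the other coefficients, and $\deg V\le2L-1$.

**Lemma 2.** *Let $L\ge2$ and $R,R'\succ0$. The space $\mathcal T(L,R,\bar B)+\mathcal T(L-1,R',\bar B)$ contains every strictly causal polynomial of degree at most $L$. If $\bar B=I$, it contains all those of degree at most $2L-1$.*

*Proof.* First let $\bar B=I_n$. By (5), the lowest and highest powers in a nonzero element of the first space add up to $2L$. In the second space they add up to $2L-2$. The intersection is therefore trivial. The sum has dimension $(2L-1)n^2$, which proves the second statement.

For general $\bar B$ and $\deg V\le L$, write $V=(V\bar B)\bar B^\dagger+V(I-\bar B\bar B^\dagger)$. The last term satisfies (5). Split $V\bar B$ by the case already proved, and note that $\mathcal T(L,R,I)\bar B^\dagger\subseteq\mathcal T(L,R,\bar B)$ for every $L$ and $R$. ∎

A *carrier of lag $L$* is a family of real scalar polynomials $s$ of bounded degree, together with real amplitudes $\rho$, both indexed by $\delta>0$. It must satisfy $s(0)=1$ and, as $\delta\to0$,
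$$|\rho|\to\infty,\qquad s/\rho\to\zeta^L,\qquad \Pi[s^*s]/\rho\to0. \tag{6}$$

**Lemma 3.** *For $n\ge4$ and $m\ge3$, there are carriers $s^1,\dots,s^n$ with sum $n$ and lags $2m,\ 2m-2,\ 2m-1,\dots,2m-1$. There are also three carriers of lag $2$ with sum $3$.*

*Proof.* Let $\psi=\zeta^{-m}-\zeta^m$. On the circle, $\psi$ is imaginary and $|\psi|^2=2-\zeta^{2m}-\zeta^{-2m}$. Choose nonzero reals $c_3,\dots,c_n$ with sum zero, which is possible because $n\ge4$. By Lemma 2, there are $v\in\mathcal T(2m,1,1)$ and $v'\in\mathcal T(2m-1,1,1)$ with
$$v+v'=\zeta^{4m-4}+(n-1)\zeta^{4m-2}.$$
Define
$$\begin{aligned}
s^1&=1+\zeta^{2m}(\delta^{-2}+\delta^{-1}\psi)+v,\\
s^2&=1-\zeta^{2m-2}(\delta^{-2}-\delta^{-1}\psi)-\zeta^{4m-4}-\zeta^{4m-2},\\
s^3&=1+c_3\delta^{-5}\zeta^{2m-1}-\zeta^{4m-2}+v'-\zeta^{2m-1}\gamma,\\
s^p&=1+c_p\delta^{-5}\zeta^{2m-1}-\zeta^{4m-2}\qquad(p\ge4),
\end{aligned}$$
where
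$$\gamma=\delta^{-2}(\zeta-\zeta^{-1})+\delta^{-1}(\zeta+\zeta^{-1})\psi$$
is imaginary on the circle. These are polynomials with constant term $1$, since $m\ge3$, and their sum is $n$. With amplitudes $\delta^{-2}$, $-\delta^{-2}$ and $c_p\delta^{-5}$, only the last condition in (6) needs checking.

Up to a unimodular factor, each of $s^1$ and $s^2$ has the form $\delta^{-2}\pm\delta^{-1}\psi+e$. Here $e$ does not depend on $\delta$, and $2\operatorname{Re}e-\zeta^{2m}-\zeta^{-2m}$ is constant on the circle. Hence
$$s^*s=\delta^{-4}+\delta^{-2}\big(|\psi|^2+2\operatorname{Re}e\big)+O(\delta^{-1}),$$
and the bracket is constant. Thus $\Pi[s^*s]/\rho=O(\delta)$.

For $p\ge3$, we have $\zeta^{1-2m}s^p=c_p\delta^{-5}+e$, where $\operatorname{Re}e$ is constant on the circle and $\|e\|=O(\delta^{-2})$. So $\Pi[s^*s]=O(\delta^{-4})$, and again $\Pi[s^*s]/\rho=O(\delta)$.

For the last statement, take $\rho=c\delta^{-2}$ and
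$$s=1+c\delta^{-2}\zeta^2+cb\,\delta^{-1}(\zeta-\zeta^3)+(cb^2-1)\zeta^4,$$
with $(c,b)=(\frac32,1)$, $(\frac32,-1)$ and $(-3,0)$. The three polynomials add up to $3$. In $s^*s$, the coefficient of $\zeta^2$ vanishes, and those of $\zeta$, $\zeta^3$ and $\zeta^4$ are $O(\delta^{-1})$. ∎

We now use the weighted norm $\|F\|_r=\sum_nr^{|n|}\|F_n\|$. It is submultiplicative, and both $\Pi$ and $F\mapsto F^*$ are bounded for it. We take $r>1$ so close to $1$ that $A$ has no eigenvalue with modulus in $[1/r,1)$ and the given fading series have finite norm.

**Lemma 4.** *There are $\|\cdot\|_r$-bounded linear maps $\mathsf X,\mathsf D$ on causal series such that*
$$(I-\zeta A)\,\mathsf XY=Y+B\,\mathsf DY .$$
*Here $\mathsf XY$ is causal, and $\mathsf DY$ is a strictly causal polynomial of degree at most $N_x$. If $A$ is Schur stable, one can take $\mathsf D=0$.*

*Proof.* Use coordinates in which $A=\operatorname{diag}(A_s,A_u)$, where $A_s$ contains exactly the eigenvalues in the open unit disc. Then $A_u$ is invertible and $(A_u,B_u)$ is controllable, so $[A_u^{-1}B_u\cdots A_u^{-N_x}B_u]$ has full row rank. The sequences $r^k\|A_s^k\|$ and $r^{-k}\|A_u^{-k}\|$ are summable.

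We can therefore choose $\mathsf DY$, linearly and boundedly, so that $Y'=Y+B\,\mathsf DY$ satisfies $\sum_{k\ge0}A_u^{-k}Y'_{u,k}=0$. Set
$$(\mathsf XY)_s=(I-\zeta A_s)^{-1}Y'_s,\qquad(\mathsf XY)_{u,j}=-\sum_{k\ge1}A_u^{-k}Y'_{u,j+k}\quad(j\ge0).$$
The identity follows by comparing coefficients, and boundedness follows from the summability above. ∎

The next lemma turns carriers into exact equilibria.

**Lemma 5.** *Give each player a carrier $(s^p,\rho_p)$ of lag $L_p$, so that the polynomials $s^p-1$ sum to zero in each group. Put $\mathcal T^p=\mathcal T(L_p,R^p,B^p)$. Assume that $A$ is Schur stable, or that $\sum_pB^p\mathcal T^p$ contains $BV$ for every strictly causal polynomial $V$ of degree at most $N_x$. Let $X^\circ$ be fading and invertible in $\mathcal W_+$, with*
$$(I-\zeta A)X^\circ=I+\sum_pB^pV^p,\qquad V^p\in\mathcal T^p .$$
*Then, for all small $\delta$, there is a finite-order FNE with*
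$$X=X^\circ+o(1),\qquad \Phi_u^p=(s^p-1)B^{p\dagger}+V^p+o(1).$$
*Every player's cost tends to infinity as $\delta\to0$.*

*Proof.* By Lemma 4 and the hypothesis, there are bounded linear maps $\mathsf V^p$ with values in $\mathcal T^p$ such that $(I-\zeta A)\mathsf XY=Y+\sum_pB^p\mathsf V^pY$. The unknowns are strictly causal series $G^p$ with $\|G^p\|_r\le1$. Define
$$Y=\sum_p\zeta^{L_p}B^pG^p,\qquad H^p=V^p+\mathsf V^pY+\zeta^{L_p}G^p,$$
$$X=X^\circ+\mathsf XY,\qquad \Phi_u^p=(s^p-1)B^{p\dagger}+H^p .$$
The carriers cancel within each group, so (1) holds for every $G=(G^p)_p$.

Since $S^p=s^pI+H^pB^p$, the left-hand side of (4) is
$$\begin{aligned}
&\Pi[s^{p*}s^p]R^pB^{p\dagger}+\Pi\big[s^{p*}R^pH^p+(s^p-1)(H^pB^p)^*R^pB^{p\dagger}\big]\\
&\quad+\Pi\big[(H^pB^p)^*R^pH^p+B^{p\mathsf T}X^*Q^pX\big].
\end{aligned}$$
Divide by $\rho_p$. The series $H^p$ and $X$ are bounded affine functions of $G$ that do not depend on $\delta$. By (6), the quotient equals
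$$\mathcal L_{L_p,R^p,B^p}H^p+\mathcal E^p_\delta(G)=R^pG^p+\mathcal E^p_\delta(G),$$
where $\mathcal E^p_\delta$ and its Lipschitz constant tend to zero uniformly on the unit ball. For small $\delta$, the map $G\mapsto(-(R^p)^{-1}\mathcal E_\delta^p(G))_p$ is a contraction of this ball. Its fixed point solves (4) and tends to zero.

Consequently $X\to X^\circ$, so $X$ is invertible in $\mathcal W_+$ for small $\delta$. By Lemma 1, the policies $K^p=\zeta^{-1}\Phi_u^pX^{-1}$ form a fading FNE. Its costs diverge because $\Phi^p_{u,L_p}/\rho_p\to B^{p\dagger}\ne0$.

Finally, fix a point $\zeta_0$ of the unit circle that is not an eigenvalue of $A$. The lower right block of $\Delta(\zeta_0)$ is $\operatorname{diag}_p(S^p(\zeta_0)^{\mathsf T}R^p)$. Its inverse tends to zero, while the other blocks stay bounded. The Schur complement thus tends to $\zeta_0I-A$, and $d(\zeta_0)\ne0$ for small $\delta$. Theorem 1a) shows that $K$ has finite order. ∎

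*Proof of Theorem 2.* Part b) follows from Lemmas 3 and 5 with $V^p=0$ and $X^\circ=(I-\zeta A)^{-1}$.

For part a), a diagonal argument lets us replace the target by arbitrarily close ones. First truncate $K^\circ$ to a stabilising polynomial, so that its response $(X^\circ,\Phi_u^\circ)$ is fading. Next let $U$ be a long truncation of $\Phi_u^\circ$, and put $Y=B(U-\Phi_u^\circ)$. The pair $(X^\circ+\mathsf XY,\ U+\mathsf DY)$ satisfies (1) and is as close to $(X^\circ,\Phi_u^\circ)$ as we wish. We may therefore assume that $\Phi_u^\circ$ is a polynomial, and that $X^\circ$ is fading and invertible in $\mathcal W_+$.

Choose $m\ge3$ with $2m\ge\max(N_x,\deg\Phi_u^\circ)$, and give each group the carriers of Lemma 3. Each group then has a player with lag $2m$ and a player with lag $2m-1$. By Lemma 2, $\sum_pB^p\mathcal T^p$ contains $BV$ for every strictly causal polynomial $V$ of degree at most $2m$. This includes $V=\Phi_u^\circ$, so Lemma 5 applies. ∎

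### B. Proof of Theorem 3

Rescale inputs and costs so that $B^p=R^p=\Sigma_w=1$, and write $A=a$, $Q^p=q_p$ and $S^p=S_p$. By (1) and (3), a three-player FNE satisfies $S_p(0)=1$ and, on the unit circle,
$$|S_p|^2+q_p|X|^2=\rho_p^2,\qquad S_1+S_2+S_3=Z:=(1-a\zeta)X+2, \tag{7}$$
where $\rho_p=\sqrt{1+J^p}\ge1$. A two-player FNE satisfies the same equations with $S_3=1$, $q_3=0$ and $\rho_3=1$.

Write $S_{-p}=\prod_{j\ne p}S_j$, and consider the causal functions
$$d=(\zeta-a)S_1S_2S_3+\zeta X\sum_pq_pS_{-p},\qquad W=\sum_p\rho_p^2S_{-p}-2S_1S_2S_3 .$$
On the circle, $\bar X(\zeta-a)=\zeta(\sum_p\bar S_p-2)$. Together with (7), this gives
$$\bar X\,d=\zeta W. \tag{8}$$

Take a sequence of FNE with $X\to X^\circ$, and let $Z^\circ=(1-a\zeta)X^\circ+2$. Pass to a subsequence along which each $\rho_p$ converges in $[1,\infty]$ and each $S_p/\rho_p$ converges locally uniformly in the disc. On the circle, $|S_p|=\rho_p+O(1/\rho_p)$. Since $Z$ is bounded, it is impossible for exactly one $\rho_p$ to diverge.

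*Case 1: all three diverge.* The values $S_p(\pm1)$ are real. Along a further subsequence,
$$Z(\pm1)=\sum_p\epsilon_p^\pm\rho_p+o(1)$$
for fixed sign vectors $\epsilon^+,\epsilon^-\in\{-1,1\}^3$. If $\epsilon^+\ne\pm\epsilon^-$, then their sum or their difference has exactly one nonzero entry. This would make $Z(1)+Z(-1)$ or $Z(1)-Z(-1)$ unbounded. Hence
$$|Z^\circ(1)|=|Z^\circ(-1)|. \tag{9}$$

*Case 2: none diverges, or exactly two do.* The functions $d/(\rho_1\rho_2\rho_3)$ are uniformly bounded. By (8), so are the functions $W/(\rho_1\rho_2\rho_3)$. Along a subsequence, they converge to bounded holomorphic functions $d^\circ$ and $W^\circ$, locally uniformly in the disc and weak-* on the circle. Since $X$ converges uniformly,
$$\overline{X^\circ}\,d^\circ=\zeta W^\circ\quad\text{almost everywhere on the circle}. \tag{10}$$
Note that $W(0)=\sum_p\rho_p^2-2\ge1$. Let $j_0=0$ if $a\ne0$, and $j_0=1$ if $a=0$.

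Suppose that no $\rho_p$ diverges. Then $W^\circ(0)\ne0$. Moreover, $d(0)=-a$, and $d'(0)=1+\sum_pq_p$ when $a=0$. So $d^\circ$ vanishes at the origin to order exactly $j_0$.

Suppose instead that two diverge, say $\rho_1$ and $\rho_2$. Then $S_1+S_2$ is bounded, so $\rho_1/\rho_2\to1$. The limits of $S_1/\rho_1$ and $S_2/\rho_2$ are $g$ and $-g$, for some $g$ with $|g|\le1$. Denoting the limits of $S_3$ and $\rho_3$ by $S_3^\circ$ and $\rho_3^\circ$, we obtain
$$W^\circ(0)=\frac2{\rho_3^\circ},\qquad d^\circ=-\frac{g^2}{\rho_3^\circ}\big[(\zeta-a)S_3^\circ+q_3\zeta X^\circ\big]. \tag{11}$$
The bracket vanishes at the origin to order exactly $j_0$.

*Proof of a).* Let $X^\circ$ be a polynomial of degree exactly $k$. On the circle, $\zeta^k\overline{X^\circ}$ is a polynomial with nonzero constant term. In Case 2, (10) and $W^\circ(0)\ne0$ then show that $d^\circ$ vanishes at the origin to order exactly $k+1$. In both subcases, it follows that
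$$k+1\equiv j_0\pmod 2. \tag{12}$$
Hence a polynomial that violates both (9) and (12) is not a limit of equilibrium responses.

Such polynomials are dense among the invertible $X\in\mathcal W_+$ with $X(0)=1$. To see this, truncate $X$ and add a small monomial of higher degree $k\ge3$ that violates (12). Then perturb the coefficients of $\zeta$ and $\zeta^2$. This changes $X(1)$ and $X(-1)$ independently, and at least one of $1\pm a$ is nonzero, so (9) can be violated as well. The closure of $\mathcal N^\star$ therefore has empty interior in $\mathcal N$.

*Proof of b).* If the costs are unbounded, we may take a subsequence along which $\rho_1,\rho_2\to\infty$. With $S_3=1$ and $q_3=0$, equations (10) and (11) give $W^\circ(0)=2$ and $|W^\circ|\le|X^\circ||\zeta-a|$ almost everywhere on the circle. The function $X^\circ$ has no zero in the closed disc, and $X^\circ(0)=1$. Jensen's inequality for bounded holomorphic functions yields
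$$2\le\exp\Big(\frac1{2\pi}\int_0^{2\pi}\log\big(|X^\circ(e^{i\theta})|\,|e^{i\theta}-a|\big)\,d\theta\Big)=\max(1,|a|).$$
This contradicts $|a|<2$. ∎
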